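# Deciding Conservative Extensions of Guarded Modular Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A first-order modular logic program is a conservative extension of another if dropping its auxiliary predicates is a 1-1 correspondence between their stable models, finite and infinite. We prove that this relation is decidable for guarded programs. These contain no function symbols or object constants, and any two variables of a rule occur together in a positive body atom. Recursion, negation, choice and disjunction are unrestricted. If the correspondence need not be 1-1, the problem is undecidable. For guarded extensions without disjunction we prove two further results: conservativity implies that the auxiliary predicates are definable by a stratified program, and every failure of conservativity has a finite counterexample.

## 1 Introduction

In answer set programming (ASP), the first encoding of a problem is rarely the last. Programmers introduce auxiliary predicates and reorganize rules, and they expect the stable models to stay essentially the same. Harrison and Lierler (2016) made this expectation precise by defining conservative extensions of first-order modular programs. They proved that one rewriting, projection, always yields a conservative extension, and they proposed their theory as a basis for automating program rewriting. This raises the question whether an algorithm can recognize conservative extensions without being told how they were obtained.

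To see what is involved, consider a module that requires every vertex of a graph to be reachable from a root:

$$
\begin{array}{l}
\mathit{reach}(X)\leftarrow \mathit{root}(X).\\
\mathit{reach}(Y)\leftarrow \mathit{reach}(X),\ \mathit{edge}(X,Y).\\
\leftarrow \mathit{not}\ \mathit{reach}(X).
\end{array}\tag{1}
$$

Add a second module, with intensional predicates *red*, *blue* and *fail*:

$$
\begin{array}{ll}
\mathit{red}(X)\,;\,\mathit{blue}(X). & \mathit{red}(X)\leftarrow \mathit{root}(X).\\
\mathit{fail}\leftarrow \mathit{edge}(X,Y),\mathit{red}(X),\mathit{red}(Y). & \mathit{red}(X)\leftarrow \mathit{fail}.\\
\mathit{fail}\leftarrow \mathit{edge}(X,Y),\mathit{blue}(X),\mathit{blue}(Y).\quad & \mathit{blue}(X)\leftarrow \mathit{fail}.
\end{array}\tag{2}
$$

Module (2) has one stable model for each proper 2-coloring with red roots. If there is no such coloring, it has a single stable model, in which *fail* holds. Taken alone, it may have many stable models over one graph. In the presence of (1), the color of each vertex is determined by a path from a root, so the two modules form a conservative extension of (1).

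This argument combines induction with the minimality of disjunctive models. In general, a claim of conservativity has three layers of second-order quantification: for *every* model of the old program there is *exactly one* interpretation of the new predicates that satisfies the rules and admits *no* smaller interpretation closed under them.

We show that such claims can be decided for *guarded* programs, a class that includes (1) and (2). For guarded programs $P$ and $Q$:

- it is decidable whether $Q$ is a conservative extension of $P$ (Theorem 2);
- if $Q$ is a conservative extension of $P$ and has no disjunction, then its auxiliary predicates can be defined by a stratified program (Theorem 3);
- if $Q$ has no disjunction, then it suffices to consider finite interpretations (Theorem 4).

The 1-1 requirement is essential. Without it, the problem contains model conservativity in the description logic $\mathcal{ALC}$, which is undecidable (Lutz et al. 2007).

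Existing methods for comparing programs restrict the auxiliary predicates. Janhunen and Oikarinen (2007) treat ground programs whose hidden atoms are determined by the visible ones. Fandinno et al. (2023) treat tight programs with variables and without private recursion, using a theorem prover. Guards are a familiar source of decidability. Heymans et al. (2008) decide satisfiability for guarded programs with at most one positive head atom, and Bárány et al. (2012) decide containment for stratified Datalog with guarded negation.

Theorem 3 belongs to the tradition of definability and interpolation theorems for guarded logics (Hoogland et al. 1999; Bárány et al. 2018; Benedikt et al. 2019). We borrow from it the idea of gluing two models together along guarded tuples. Those theorems do not cover disjunctive programs, whose stable models are not preserved by unraveling into trees: module (2) detects odd cycles.

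For disjunction, the closest work is that of Barsukov et al. (2025). They decide containment for guarded monotone SNP using Ramsey theory and canonical functions, a method due to Bodirsky et al. (2013). The first Ramsey argument in our proof is an instance of that method. Conservativity has one more quantifier layer than containment, and we need two further ideas to handle it. Uniqueness yields a finite table of priorities that singles out the stable model among the classical ones. The Graham–Rothschild theorem then lets us reason about the unboundedly many classical models that take part in this comparison.

Section 2 reviews modular programs, and Section 3 defines guarded programs. Section 4 presents the decidability results. Section 5 relates conservative extensions to stratified definitions. Proofs are in the appendix.

## 2 Review: Modular Programs and Conservative Extensions

We follow Harrison and Lierler (2016), except that our programs contain no function symbols or object constants. Predicates of arity 0 are allowed. A *rule* has the form

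$$
a_1;\dots;a_h\leftarrow b_1,\dots,b_l,\ \mathit{not}\ c_1,\dots,\mathit{not}\ c_r,\ \mathit{not}\ \mathit{not}\ d_1,\dots,\mathit{not}\ \mathit{not}\ d_s,\tag{3}
$$

where equalities may occur among the atoms $b_i$ and $c_i$. We identify a rule with the universal closure of the corresponding implication. The choice rule $\{a\}\leftarrow B$ stands for $a\leftarrow B,\mathit{not}\ \mathit{not}\ a$. A program is *non-disjunctive* if $h\le1$ in all its rules.

A *def-module* is a formula $\mathrm{SM}_{\mathbf p}[F]$. Here $F$ is a finite set of rules, $\mathbf p$ is the tuple of intensional predicates, and SM is the operator of Ferraris et al. (2011).

The following description of SM is all we need. Let $\mathbf u$ be a fresh copy of $\mathbf p$, and let the superscript $\mathbf u$ indicate replacement of $\mathbf p$ by $\mathbf u$. Let $F^\circ$ consist of the rules $p_i(\mathbf X)\leftarrow u_i(\mathbf X)$ and, for each rule (3) of $F$ with body $B$, the rule

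$$
a_1^{\mathbf u};\dots;a_h^{\mathbf u}\leftarrow B,\ b_1^{\mathbf u},\dots,b_l^{\mathbf u}.
$$

In an interpretation that satisfies $F$, a value of $\mathbf u$ is *closed* if it makes $F^\circ$ true. The value $\mathbf u=\mathbf p$ is always closed. An interpretation satisfies $\mathrm{SM}_{\mathbf p}[F]$ iff it satisfies $F$ and no other value is closed.

A *modular program* $P$ is a finite set of def-modules. Its signature is denoted by $\sigma(P)$. Its *stable models* are the interpretations of $\sigma(P)$ that satisfy every module. Universes are nonempty and may be infinite. Different modules may share intensional predicates and may depend on each other cyclically.

Let $\sigma(P)\subseteq\sigma(Q)$, and call the remaining predicates of $Q$ *auxiliary*. Program $Q$ is a *conservative extension* of $P$ if three conditions hold:

- *Soundness:* the restriction of any stable model of $Q$ to $\sigma(P)$ is a stable model of $P$.
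- *Existence:* every stable model of $P$ is such a restriction.
- *Uniqueness:* distinct stable models of $Q$ have distinct restrictions.

## 3 Guarded Programs

The *positive atoms* of rule (3) are the atoms $b_i$ and $d_i$ other than equalities. A rule is *guarded* if any two distinct variables of the rule occur together in one of its positive atoms. A modular program is guarded if all its rules are. This is the clique-guardedness condition of Grädel (1999), applied to rules.

Every rule with at most one variable is guarded. So are the rules in (1) and (2), and the rules

$$
\begin{array}{l}
\{\mathit{in}(X,Y)\}\leftarrow \mathit{vertex}(X),\ \mathit{vertex}(Y).\\
\mathit{win}(X)\leftarrow \mathit{move}(X,Y),\ \mathit{not}\ \mathit{win}(Y).\\
\leftarrow \mathit{in}(X,Y),\ \mathit{in}(Y,Z),\ \mathit{in}(Z,X).
\end{array}
$$

The transitivity rule $r(X,Y)\leftarrow r(X,Z),r(Z,Y)$ is not guarded. Neither is the constraint $\leftarrow \mathit{in}(X,Y),\mathit{in}(X,Z),Y\ne Z$.

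To justify a rewriting, we need guardedness only of the modules that are compared. If $Q$ is a conservative extension of $P$, then $Q\cup R$ is a conservative extension of $P\cup R$ for any modular program $R$ that does not mention the auxiliary predicates (compare Harrison and Lierler 2016, Theorem 5). The context $R$ may contain facts, function symbols and unguarded rules.

## 4 Deciding Conservative Extensions

We say that $P$ *entails* $P'$ if every interpretation that satisfies the modules of $P$ also satisfies those of $P'$.

**Theorem 1.** *Entailment between guarded modular programs is decidable. When it fails, there is a finite counterexample.*

Soundness is an entailment. So is uniqueness, which says that two copies of $Q$ with different names for the auxiliary predicates entail that these predicates coincide. The difficult condition is existence.

**Proposition 1.** *It is undecidable whether guarded non-disjunctive programs $P$ and $Q$ satisfy soundness and existence.*

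This proposition is a translation of the result of Lutz et al. (2007). Our main theorem shows that adding the third condition changes the answer.

**Theorem 2 (Main Theorem).** *There is an algorithm that, given guarded modular programs $P$ and $Q$ with $\sigma(P)\subseteq\sigma(Q)$, decides whether $Q$ is a conservative extension of $P$.*

The running time is bounded by a tower of exponentials of fixed height. Ramsey numbers occur only in the correctness proof.

The idea can be seen in the first two rules of (1), with *reach* regarded as auxiliary. Call any interpretation of *reach* that satisfies these rules classically a candidate. If some candidate makes $\mathit{reach}(a)$ false, then every candidate that makes it true can be discarded. Only the stable model survives.

We show that every guarded program satisfying uniqueness has a finite, computable table of such priorities. The table is applied in a fixed number of rounds, independent of the input. In each round, a candidate is discarded if another remaining candidate has priority over it at some tuple. If a stable model exists, it is the only survivor.

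To decide existence, we must then determine which outcomes of this process are possible over all stable models of $P$. Different tuples may need different candidates to establish a priority, so there is no evident bound on the number of candidates involved. The Graham–Rothschild theorem shows that it suffices to record, for each small set of elements, the order in which the behaviors of the candidates first appear.

Theorem 2 also applies to some unguarded programs.

**Corollary 1.** *Suppose that $P$ and $Q$ are given together with a guarded conservative extension of each. Then it is decidable whether $Q$ is a conservative extension of $P$.*

Such extensions can sometimes be obtained by projection (Harrison and Lierler 2016, Theorem 6). For example, projecting $Z$ out of

$$s(X)\leftarrow \mathit{edge}(X,Y),\ \mathit{edge}(Y,Z),\ \mathit{not}\ p(Z)$$

produces two guarded rules.

## 5 Conservative Extensions and Stratified Definitions

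Adding definitions to a program produces a conservative extension. For guarded non-disjunctive programs there is a converse.

A *stratified definition over* $\sigma$ is a stratified program $\Delta$ without double negation in which every head is a single atom whose predicate lies outside $\sigma$. We view it as a def-module in which all predicates outside $\sigma$ are intensional. Every interpretation $A$ of $\sigma$ has exactly one expansion satisfying this module. It is computed stratum by stratum, and we denote it by $\Delta(A)$.

**Theorem 3.** *Let $Q$ be a guarded non-disjunctive modular program, and let $\sigma\subseteq\sigma(Q)$. Suppose that distinct stable models of $Q$ have distinct restrictions to $\sigma$. Then one can construct a guarded stratified definition $\Delta$ over $\sigma$ such that every stable model $M$ of $Q$ is the restriction of $\Delta(M_{|\sigma})$ to $\sigma(Q)$.*

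Consequently, a guarded non-disjunctive $Q$ is a conservative extension of $P$ iff, for some stratified definition $\Delta$ over $\sigma(P)$, the stable models of $Q$ are exactly the interpretations

$$\Delta(A)_{|\sigma(Q)},\qquad A\text{ a stable model of }P.$$

In particular, for fixed programs the auxiliary predicates can be computed from a finite $A$ in polynomial time. This holds even if $Q$ specifies them by choice rules, constraints and unstratified negation.

**Theorem 4.** *Let $P$ and $Q$ be guarded modular programs with $\sigma(P)\subseteq\sigma(Q)$, and let $Q$ be non-disjunctive. If soundness, existence and uniqueness hold for finite interpretations, then $Q$ is a conservative extension of $P$.*

For these programs, the algorithm of Theorem 2 therefore also decides correctness on all finite inputs.

## 6 Conclusion

We showed that conservative extension is decidable for guarded modular programs, including disjunctive ones, and that the 1-1 requirement is what makes this possible. For guarded extensions without disjunction, conservativity amounts to adding a stratified definition and can be tested on finite interpretations.

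We do not know whether Theorem 4 holds when $Q$ is disjunctive, and we have not determined the exact complexity of the problem. Unguarded programs with two variables per rule are a natural next case.

## References

Bárány, V., Benedikt, M. and ten Cate, B. 2018. Some model theory of guarded negation. *Journal of Symbolic Logic* 83.

Bárány, V., ten Cate, B. and Otto, M. 2012. Queries with guarded negation. *Proceedings of the VLDB Endowment* 5.

Barsukov, A., Pinsker, M. and Rydval, J. 2025. Containment for guarded monotone strict NP. In *Proceedings of ICALP*.

Benedikt, M., Bourhis, P. and Vanden Boom, M. 2019. Definability and interpolation within decidable fixpoint logics. *Logical Methods in Computer Science* 15.

Bodirsky, M., Pinsker, M. and Tsankov, T. 2013. Decidability of definability. *Journal of Symbolic Logic* 78.

Fandinno, J., Hansen, Z., Lierler, Y., Lifschitz, V. and Temple, N. 2023. External behavior of a logic program and verification of refactoring. *Theory and Practice of Logic Programming* 23.

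Ferraris, P., Lee, J. and Lifschitz, V. 2011. Stable models and circumscription. *Artificial Intelligence* 175.

Grädel, E. 1999. Decision procedures for guarded logics. In *Proceedings of CADE*.

Graham, R. and Rothschild, B. 1971. Ramsey's theorem for $n$-parameter sets. *Transactions of the AMS* 159.

Harrison, A. and Lierler, Y. 2016. First-order modular logic programs and their conservative extensions. *Theory and Practice of Logic Programming* 16.

Heymans, S., Van Nieuwenborgh, D. and Vermeir, D. 2008. Open answer set programming with guarded programs. *ACM Transactions on Computational Logic* 9.

Hodkinson, I. and Otto, M. 2003. Finite conformal hypergraph covers and Gaifman cliques in finite structures. *Bulletin of Symbolic Logic* 9.

Hoogland, E., Marx, M. and Otto, M. 1999. Beth definability for the guarded fragment. In *Proceedings of LPAR*.

Janhunen, T. and Oikarinen, E. 2007. Automated verification of weak equivalence within the smodels system. *Theory and Practice of Logic Programming* 7.

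Lutz, C., Walther, D. and Wolter, F. 2007. Conservative extensions in expressive description logics. In *Proceedings of IJCAI*.

Nešetřil, J. and Rödl, V. 1977. Partitions of finite relational and set systems. *Journal of Combinatorial Theory A* 22.

Nešetřil, J. and Rödl, V. 1983. Ramsey classes of set systems. *Journal of Combinatorial Theory A* 34.

Pratt, V. 1979. Models of program logics. In *Proceedings of FOCS*.

## Appendix A: Proofs of Theorems

### A.1 Types and Tests

Fix $k\ge1$ that bounds the arities of the predicates and the number of variables in each rule under consideration.

A *structure* is a possibly empty interpretation together with a simple graph on its universe, called its *frame*. Any two distinct arguments of a true atom must be adjacent in the frame. Every interpretation becomes a structure when given the complete frame. Substructures are induced and keep the truth values of atoms of arity 0. Expansions of a structure keep its frame.

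A *cell* is a tuple of at most $k$ distinct, pairwise adjacent elements. The empty tuple is a cell. A *subcell* of a cell consists of some of its entries, in any order.

The *type* $\mathrm{tp}(\mathbf a)$ of a cell $\mathbf a=(a_1,\dots,a_j)$ is the substructure on its entries, with $a_i$ renamed $i$. We call $j$ its *length*. There are finitely many types over a finite signature. A type over a larger signature lies *over* its restriction to a smaller one. For a set $S$ of types, an *$S$-structure* is a structure all of whose cells have types in $S$.

A structure satisfies a guarded rule iff the types of all its cells do. Indeed, an assignment that violates the rule makes its positive atoms true, so its values form a cell.

To *glue* two structures along a common substructure is to form their union, keeping the remaining elements disjoint and adding no edges or atoms. Every cell of the result lies in one of the two structures. In particular, we can glue along two cells of the same type.

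A *test* for $\sigma$-structures is a pair $(\Phi,\Psi)$ of sets of types over a signature containing $\sigma$, with $\Psi\subseteq\Phi$. A *$\Phi$-expansion* is an expansion that is a $\Phi$-structure. Let $A$ be a $\sigma$-structure.

- A cell is *forced* in $A$ if every $\Phi$-expansion of $A$ gives it a type in $\Psi$.
- $A$ is *flexible* if, for every cell $\mathbf a$ and every $t\in\Psi$ over $\mathrm{tp}(\mathbf a)$, some $\Psi$-expansion gives $\mathbf a$ the type $t$.
- $A$ *passes* the test if it is flexible and all its cells are forced.

Thus $A$ passes iff the types that each cell receives in $\Phi$-expansions are exactly the members of $\Psi$ over its type.

The *stability test* of a guarded module $\mathrm{SM}_{\mathbf p}[F]$ adds the predicates $\mathbf u$. Its set $\Phi$ consists of the types satisfying $F^\circ$, and $\Psi$ consists of those among them in which $\mathbf u=\mathbf p$. The rules $F^\circ$ are guarded. Hence a structure satisfying $F$ is flexible for this test, and it passes iff it satisfies the module.

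Finitely many tests can be combined into one. Make their new predicates disjoint, and add a selector of arity 0 for each test. A type belongs to the combined $\Phi$ if exactly one selector holds, the new predicates of the other tests are empty, and the rest belongs to the selected $\Phi$. Define the combined $\Psi$ in the same way. Being forced, or flexible, for the combined test means being so for each test.

We always include the trivial test, in which $\Phi=\Psi$ consists of all $\sigma$-types. Then every structure has a $\Psi$-expansion.

A *witness for $s$ in $S$* is a finite flexible $S$-structure with a forced cell of type $s$.

**Lemma 1.**

(a) *Flexibility is preserved by taking substructures and by gluing along a cell.*

(b) *A cell is forced in $A$ iff it is forced in some finite substructure of $A$.*

(c) *If every member of $S$ has a witness in $S$, then every member of $S$ occurs in an $S$-structure that passes the test.*

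*Proof.* (a) Expansions restrict to substructures. In a glued structure, choose the required $\Psi$-expansion of a part containing the given cell. It gives the gluing cell a type in $\Psi$, and flexibility of the other part provides a matching expansion.

(b) If a cell is forced in a substructure, it is forced in $A$, since expansions restrict. For the converse, treat the new atoms on cells as propositional variables. The conditions "this cell has a type in $\Phi$" and "$\mathbf a$ has a type outside $\Psi$" are propositional formulas. If $\mathbf a$ is forced, they are jointly unsatisfiable. By compactness, finitely many of them are.

(c) Start with a witness for the given type. At each of $\omega$ stages, glue to every cell a fresh witness for its type. The union is an $S$-structure, and every cell is forced by (b).

Every cell lies in one of the witnesses used. Arrange the witnesses in a tree, taking as the parent of each an earlier one that contains its gluing cell. The witnesses containing any given element form a connected subtree. Hence expansions of the witnesses that agree on the gluing cells combine into an expansion of the union. As in (a), a $\Psi$-expansion of any one witness can be extended along the tree. So the union is flexible. ∎

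### A.2 Deciding the Existence of Witnesses

We use two classical theorems.

**Nešetřil–Rödl Theorem** (1977; 1983). *Let $\mathcal K$ be a class of finite relational structures closed under isomorphisms, substructures and gluing (free amalgamation). For all linearly ordered members $X,D$ of $\mathcal K$ and every $r$, there is a linearly ordered member $C$ with the following property. Every $r$-coloring of the copies of $X$ in $C$ is constant on the copies inside some copy of $D$. Here copies are induced and respect the order.*

Write $[m]$ for $\{1,\dots,m\}$. A surjection $\rho:[m]\to[j]$ is *rigid* if the first occurrences of $1,\dots,j$ in $\rho(1),\dots,\rho(m)$ come in increasing order. Compositions of rigid surjections are rigid.

**Graham–Rothschild Theorem** (1971). *For all $1\le j\le l$ and $r$ there is an $m$ with the following property. For every $r$-coloring of the rigid surjections $[m]\to[j]$, there is a rigid surjection $\theta:[m]\to[l]$ such that all maps $\rho\circ\theta$, with $\rho:[l]\to[j]$ a rigid surjection, have the same color.*

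By iteration, the first theorem applies to finitely many $X$ simultaneously, and the second to all $j\le l$ simultaneously.

**Lemma 2.** *Given a test, a set $S$ of types and a type $s$, it is decidable whether $s$ has a witness in $S$.*

*Proof.* For $t\in\Phi\setminus\Psi$ over $s$, consider the statement

> $(*)$ In every finite flexible $S$-structure, every cell of type $s$ receives the type $t$ in some $\Phi$-expansion.

The type $s$ has a witness iff $s$ is itself a flexible $S$-structure and $(*)$ fails for every such $t$. Necessity follows from Lemma 1(a). For sufficiency, glue $s$ and the counterexamples along their cells of type $s$. It therefore suffices to decide $(*)$.

A *fan* is a nonempty finite sequence of $\Psi$-expansions of one finite $S$-structure, such that each cell receives every member of $\Psi$ over its type in at least one of them. A finite $S$-structure carries a fan iff it is flexible. A fan remains a fan if we restrict it to a subset, repeat members, or delete repetitions.

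A *position* is a triple $(\pi,\mathbf a,\mathbf b)$, where $\pi$ is a fan whose universe is an initial segment of the positive integers, $\mathbf a$ is a cell of type $s$, and $\mathbf b$ is a cell. The entries of $\mathbf a$ and $\mathbf b$ must together exhaust the universe, which thus has at most $2k$ elements.

A fan on a linearly ordered set, with two such cells, *induces* a position: restrict the fan to their entries and renumber in increasing order. To *reduce* a position is to delete each member of its fan that has occurred earlier. There are finitely many reduced positions.

An *$m$-strategy* is a function $g$ on the positions with fans of length $m$ such that

1. $g(\pi,\mathbf a,\mathbf b)$ is a member of $\Phi$ over the type of $\mathbf b$;
2. $g(\pi,\mathbf a,\mathbf a)=t$;
3. for each subcell $\mathbf b'$ of $\mathbf b$, the value of $g$ at the position induced by $\pi,\mathbf a,\mathbf b'$ is the restriction of $g(\pi,\mathbf a,\mathbf b)$ to $\mathbf b'$.

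A *reduced strategy* is a function on reduced positions satisfying the same conditions, except that in condition 3 the induced position is reduced. Its existence can be checked by exhaustive search. We show that a reduced strategy exists iff $(*)$ holds.

*Step 1: a reduced strategy implies $(*)$.* Let $A$ be a finite flexible $S$-structure with a cell $\mathbf a$ of type $s$. Choose a linear order and a fan on $A$. To each cell $\mathbf b$, assign the value of the strategy at the reduction of the position induced by $\mathbf a,\mathbf b$.

Reducing, restricting and reducing again has the same effect as restricting and then reducing. So, by condition 3, the assigned types agree on subcells. They define a $\Phi$-expansion, in which $\mathbf a$ has type $t$.

*Step 2: $(*)$ implies that there is an $m$-strategy for every $m$.* View a fan of length $m$ as one structure with $m$ copies of the new predicates. Condition 3 relates only positions that agree on all atoms of arity 0. We may therefore treat each assignment to those atoms separately.

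Let $\mathcal K$ be the class of fans of length $m$ with a given such assignment, with the frame regarded as a relation. Being a fan is a condition on the types of individual cells. Hence $\mathcal K$ is closed under substructures and gluing.

Let $D$ be the disjoint union of all ordered members of $\mathcal K$ with at most $2k$ elements, one of each isomorphism type. Order $D$ compatibly with its parts. Take $C\in\mathcal K$ from the Nešetřil–Rödl Theorem, for all these small members simultaneously and for the finitely many colors described next.

The structure underlying $C$ is flexible. By $(*)$, for each cell $\mathbf a$ of type $s$ we can choose a $\Phi$-expansion $N_{\mathbf a}$ that gives it the type $t$. Each subset of $C$ with at most $2k$ elements is a copy of a unique fan $\pi$ on an initial segment of the integers. Color the subset by the table that lists, for every position $(\pi,\mathbf a,\mathbf b)$, the type of $\mathbf b$ in $N_{\mathbf a}$, with both cells read in this copy.

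There is a copy of $D$ within which the table depends only on $\pi$. Every $\pi$ occurs there, so the tables define a function $g$. Conditions 1 and 2 are immediate. Condition 3 holds because both values can be read from the same $N_{\mathbf a}$ inside the copy of $D$.

*Step 3: $m$-strategies for all $m$ yield a reduced strategy.* Let $l\ge1$ bound the lengths of fans in reduced positions. For a fan $\pi=(M_1,\dots,M_j)$ and a surjection $\rho:[m]\to[j]$, let $\pi\rho$ be the fan $(M_{\rho(1)},\dots,M_{\rho(m)})$.

Given an $m$-strategy $g$, color each rigid surjection $\rho:[m]\to[j]$, for $j\le l$, by the function

$$(\pi,\mathbf a,\mathbf b)\longmapsto g(\pi\rho,\mathbf a,\mathbf b)$$

on reduced positions with fans of length $j$. The number of possible colors does not depend on $m$. Choose $m$, and then $\theta:[m]\to[l]$, by the Graham–Rothschild Theorem. For a reduced position with a fan of length $j$, set

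$$f(\pi,\mathbf a,\mathbf b)=g(\pi\rho\theta,\mathbf a,\mathbf b),$$

where $\rho:[l]\to[j]$ is any rigid surjection. The choice of $\rho$ does not matter.

Conditions 1 and 2 are inherited from $g$. For condition 3, write the fan induced by $\pi,\mathbf a,\mathbf b'$ as $\pi'\rho'$, where $\pi'$ is its reduction. The surjection $\rho'$ is rigid, because reduction keeps first occurrences. The fan induced by $\pi\rho\theta$ is then $\pi'(\rho'\rho)\theta$. By condition 3 for $g$, the restriction of $f(\pi,\mathbf a,\mathbf b)$ to $\mathbf b'$ is

$$g(\pi'(\rho'\rho)\theta,\mathbf a,\mathbf b')=f(\pi',\mathbf a,\mathbf b'),$$

since $\rho'\rho$ is rigid. ∎

**Lemma 3.** *Given $S$ and finitely many tests, one can compute the set of types that occur in $S$-structures passing the tests.*

*Proof.* We use type elimination (Pratt 1979). Let $S_0=S$, and let $S_{i+1}$ consist of the members of $S_i$ that have a witness in $S_i$. This decreasing sequence is computable by Lemma 2, and it stabilizes. By Lemma 1(a,b), the types of a passing $S$-structure are never removed. By Lemma 1(c), every type that is never removed occurs in such a structure. ∎

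### A.3 Proof of Theorem 1

**Theorem 1.** *Entailment between guarded modular programs is decidable. When it fails, there is a finite counterexample.*

*Proof.* Program $P$ fails to entail $P'$ iff some interpretation satisfying the modules of $P$ either

- violates a rule of $P'$, or
- for some module $\mathrm{SM}_{\mathbf p}[F]$ of $P'$, satisfies $F$ and has a closed $\mathbf u\ne\mathbf p$.

In the first case, let $S$ consist of the types satisfying the rules of $P$. Call a type *bad* if it has positive length and violates a rule of $P'$.

In the second case, add $\mathbf u$ to the signature and require the types in $S$ to satisfy $F$ and $F^\circ$ as well. Call a type bad if it has positive length and $\mathbf u\ne\mathbf p$ in it.

In each case, the question is whether a bad type occurs in an $S$-structure passing the stability tests of $P$. Lemma 3 decides this.

For the second claim we use the following theorem of Hodkinson and Otto (2003). *Every finite relational structure $W$ has a finite extension $B$ such that every isomorphism between substructures of $W$ extends to an automorphism of $B$, and every clique in the Gaifman graph of $B$ is mapped into $W$ by an automorphism of $B$.*

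Let $A$ be a passing $S$-structure with a bad type. By Lemma 1(b), it has a finite substructure $W$ in which every type occurring in $A$ is the type of a forced cell. Apply the theorem to $W$, regarding the frame as a relation and keeping the atoms of arity 0.

Every cell of $B$, and the argument set of every true atom, can be moved into $W$. So $B$ is an $S$-structure with the same types as $A$. Any two cells of $W$ with the same type are related by an automorphism of $B$. Hence every cell of $B$ is an automorphic image of a cell forced in $W$, and is forced in $B$. Thus $B$ passes the stability tests and is a finite counterexample. ∎

### A.4 Proof of the Main Theorem (Theorem 2)

Let $Q$ be guarded, let $\sigma\subseteq\sigma(Q)$, and let $\mathbf q$ be the remaining predicates of $Q$. Let $Q'$ be $Q$ with $\mathbf q$ replaced by fresh predicates $\mathbf q'$. In Lemmas 4–6 we assume that distinct stable models of $Q$ have distinct restrictions to $\sigma$.

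**Lemma 4.** *If two distinct elements occur together in a true atom of a stable model of $Q$, then they occur together in a true atom over $\sigma$.*

*Proof.* Suppose that $a$ and $b$ are a counterexample in $M$. Give $M$ the complete frame. To every cell that does not contain both $a$ and $b$, glue a fresh copy of $M$ along that same cell. Call the result $N$. Obtain $N^-$ from $N$ by deleting the edge $ab$ and all atoms containing both $a$ and $b$.

Every cell of $N$ lies in a copy of $M$. Every cell of $N^-$ lies in one of the fresh copies, and these are unaffected by the deletion. So both structures satisfy the rules of $Q$, and by Lemma 1(b) both pass its stability tests. They are distinct and agree on $\sigma$, a contradiction. ∎

Let $\mathcal C$ be the set of $\sigma(Q)$-types satisfying the rules of $Q$. A type over $\sigma\cup\mathbf q\cup\mathbf q'$ can be written as a pair $(c,d)$ of $\sigma(Q)$-types that agree on $\sigma$. Let $R_0$ be the set of such pairs with $c,d\in\mathcal C$.

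The priorities are defined as follows. Write $c\prec_i d$ if $(c,d)\in R_i$ and this pair has no witness in $R_i$ for the stability tests of $Q$. These tests concern the first component. Put

$$R_{i+1}=\{(c,d)\in R_i:\ c\not\prec_i d\ \text{ and }\ d\not\prec_i c\}.$$

The sets $R_i$ are symmetric and decreasing, and they are computable by Lemma 2. Fix the least $n$ with $R_{n+1}=R_n$.

**Lemma 5.** *If $(c,d)\in R_n$ has positive length, then $c=d$.*

*Proof.* Every pair in $R_n$ has a witness in $R_n$ for the tests of $Q$. By symmetry, it also has one for the tests of $Q'$. Gluing the two gives a witness for all these tests. By Lemma 1(c), $(c,d)$ occurs in a structure that satisfies the modules of both $Q$ and $Q'$. This structure is nonempty, so uniqueness gives $\mathbf q=\mathbf q'$. ∎

For a nonempty $\sigma$-structure $A$, let $K_0(A)$ be the set of its $\mathcal C$-expansions. These are the candidates. Define

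$$
\begin{aligned}
L_i(\mathbf a)&=\{\mathrm{tp}_N(\mathbf a):N\in K_i(A)\},\\
K_{i+1}(A)&=\{N\in K_i(A):\ \mathrm{tp}_N(\mathbf a)\not\prec_i d\text{ for all cells }\mathbf a\text{ and all }d\in L_i(\mathbf a)\}.
\end{aligned}
$$

**Lemma 6.** *If the interpretation underlying $A$ is the restriction of a stable model $M$ of $Q$, then $K_n(A)=\{M\}$.*

*Proof.* By Lemma 4, $M$ is an expansion of $A$, whatever the frame of $A$ is. We prove by induction that $M\in K_i(A)$ and that $(M,N)$ is an $R_i$-structure for every $N\in K_i(A)$. This is clear for $i=0$.

Let $N\in K_i(A)$, and let a cell have type $(c,d)$ in $(M,N)$. Since $M$ is stable, the cell is forced for the tests of $Q$. By Lemma 1(b), $(c,d)$ has a witness in $R_i$, so $c\not\prec_i d$. As $N$ and the cell were arbitrary, $M\in K_{i+1}(A)$.

If moreover $N\in K_{i+1}(A)$, then $d\not\prec_i c$, because $M\in K_i(A)$. Hence $(c,d)\in R_{i+1}$. This completes the induction. For $i=n$, Lemma 5 gives $N=M$. ∎

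**Theorem 2.** *There is an algorithm that, given guarded modular programs $P$ and $Q$ with $\sigma(P)\subseteq\sigma(Q)$, decides whether $Q$ is a conservative extension of $P$.*

*Proof.* Let $\sigma=\sigma(P)$. Soundness says that $Q$ entails $P$. Uniqueness says that $Q\cup Q'$ entails the module with no intensional predicates and the guarded rules

$$q(\mathbf X)\leftarrow q'(\mathbf X),\qquad q'(\mathbf X)\leftarrow q(\mathbf X)\qquad(q\in\mathbf q).$$

Decide both by Theorem 1. If both hold, compute $n$ and the relations $\prec_i$.

By Lemma 6, existence fails iff there is a nonempty structure $A$ satisfying the modules of $P$ such that either

(I) $K_n(A)$ is empty, or

(II) $K_n(A)$ has a member that is not a stable model of $Q$.

We express both conditions by tests. For $i\le n$ and $c\in\mathcal C$, add a predicate $\ell_{i,c}$ whose arity is the length of $c$. We call the predicates with index $i$ *correct* if, for every cell $\mathbf a$,

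$$\ell_{i,c}(\mathbf a)\iff c\in L_i(\mathbf a).$$

Let $s$ be a type of length $j$ over the enlarged signature. Say that $s$ *lists $c$ at $i$* if $\ell_{i,c}(1,\dots,j)$ holds in $s$. Say that $c\in\mathcal C$ is *$i$-admissible* for $s$ if it agrees with $s$ on $\sigma$, and there are no $h<i$ and $d$ such that $c\prec_h d$ and $s$ lists $d$ at $h$.

Let $S$ consist of the types that satisfy the rules of $P$ and, for each $i$, list only $i$-admissible types at $i$. Define a test $(\Phi_i,\Psi_i)$ with new predicates $\mathbf q$ by

$$
\begin{aligned}
\Phi_i&=\{s\cup c:\ s\in S\text{ and }c\text{ is $i$-admissible for }s\},\\
\Psi_i&=\{s\cup c:\ s\in S\text{ and }s\text{ lists }c\text{ at }i\}.
\end{aligned}
$$

Consider an $S$-structure with restriction $A$ to $\sigma$, and suppose that the predicates with indices below $i$ are correct. Its $\Phi_i$-expansions then correspond exactly to the members of $K_i(A)$. So it passes the $i$th test iff the predicates with index $i$ are correct. By induction, it passes all these tests iff all the new predicates are correct.

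Conversely, every structure satisfying the rules of $P$ has an expansion in which the new predicates are correct, and this expansion is an $S$-structure.

Now add the stability tests of $P$. Condition (I) holds for some $A$ iff a passing $S$-structure has a cell of length 1 whose type lists nothing at $n$. Lemma 3 decides this.

For (II), consider each module $\mathrm{SM}_{\mathbf p}[F]$ of $Q'$ in turn. Enlarge the signature further by $\mathbf q'$ and a fresh copy $\mathbf u$ of $\mathbf p$, which the tests ignore. Require of each type in $S$ that it satisfy $F^\circ$, and that its part over $\sigma\cup\mathbf q'$ be $n$-admissible when the primes are dropped.

In a passing structure, these requirements say exactly that $\mathbf q'$ describes a member of $K_n(A)$ and that $\mathbf u$ is closed in it. So (II) holds for some $A$ iff, for one of the modules, a passing structure has a cell of positive length on which $\mathbf u\ne\mathbf p$. Lemma 3 decides this as well.

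The algorithm enumerates types, reduced positions and functions on reduced positions, over signatures of elementary size. Each elimination sequence is no longer than the number of types. Its running time is therefore bounded by a tower of exponentials of fixed height. ∎

### A.5 Proofs of Theorems 3 and 4

**Theorem 3.** *Let $Q$ be a guarded non-disjunctive modular program, and let $\sigma\subseteq\sigma(Q)$. Suppose that distinct stable models of $Q$ have distinct restrictions to $\sigma$. Then one can construct a guarded stratified definition $\Delta$ over $\sigma$ such that every stable model $M$ of $Q$ is the restriction of $\Delta(M_{|\sigma})$ to $\sigma(Q)$.*

*Proof.* We keep $\mathcal C$, $R_i$, $\prec_i$ and $n$ from A.4, and replace the sets of candidates by arc consistency.

Let $M$ be a stable model of $Q$. Make distinct elements adjacent when they occur together in a true atom over $\sigma$. By Lemma 4, this is a frame for $M$.

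A *list assignment* $\Lambda$ gives each cell a set of members of $\mathcal C$ over its $\sigma$-type. It is *consistent* if, whenever $\mathbf b$ is a subcell of $\mathbf a$, the set $\Lambda(\mathbf b)$ consists exactly of the restrictions of the members of $\Lambda(\mathbf a)$. Unions of consistent assignments are consistent, so every assignment contains a largest consistent one.

Let $\Lambda_0$ be the largest consistent assignment. Obtain $\Lambda_{i+1}$ by deleting from each $\Lambda_i(\mathbf a)$ every $c$ such that $c\prec_i d$ for some $d\in\Lambda_i(\mathbf a)$, and then taking the largest consistent assignment within what remains. We claim that

$$\mathrm{tp}_M(\mathbf a)\in\Lambda_i(\mathbf a),\qquad(\mathrm{tp}_M(\mathbf a),d)\in R_i\ \text{ for all }d\in\Lambda_i(\mathbf a).\tag{4}$$

The types of $M$ form a consistent assignment, so (4) holds for $i=0$. For the induction step, it suffices to show that each pair in (4) has a witness in $R_i$. Then the types of $M$ survive. Every surviving $d$ also satisfies $d\not\prec_i\mathrm{tp}_M(\mathbf a)$, which gives (4) for $i+1$.

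Fix a module of $Q$. Each true intensional atom has a finite derivation: it is the head of a rule instance whose body is true in $M$ and whose unnegated intensional body atoms have shorter derivations. Indeed, the module is non-disjunctive, so the atoms with such derivations form a closed value of $\mathbf u$.

We prove the following by induction on the derivation of an atom $\alpha$.

> For every cell $\mathbf a$ containing the arguments of $\alpha$, and every $d\in\Lambda_i(\mathbf a)$, there is a finite $R_i$-structure with a cell of type $(\mathrm{tp}_M(\mathbf a),d)$ on which the copy of $\alpha$ belongs to every closed $\mathbf u$ of the first component.

Let $\mathbf e$ be a cell listing the arguments of $\alpha$. Let $\mathbf b$ be a cell listing the elements of the last rule instance in the derivation. By consistency, some $d'\in\Lambda_i(\mathbf b)$ agrees with $d$ on $\mathbf e$.

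By (4) and consistency, the types $(\mathrm{tp}_M(\mathbf a),d)$ and $(\mathrm{tp}_M(\mathbf b),d')$ are $R_i$-structures. Glue them along $\mathbf e$. Then glue along $\mathbf b$ the structures that the induction hypothesis provides for $\mathbf b$, $d'$ and the unnegated intensional body atoms. Every closed $\mathbf u$ contains the copies of these atoms, and hence the copy of $\alpha$.

Now take the pair $(\mathrm{tp}_M(\mathbf a),d)$ and glue to it these structures, for all modules and all true intensional atoms on $\mathbf a$. The result is the required witness, and (4) is proved. By Lemma 5, $\Lambda_n(\mathbf a)=\{\mathrm{tp}_M(\mathbf a)\}$ for every cell of positive length.

It remains to write the construction as a program. Define $\mathit{adj}$ by the rules

$$\mathit{adj}(X_i,X_j)\leftarrow p(X_1,\dots,X_r),\ X_i\ne X_j\qquad(p\in\sigma,\ i\ne j).$$

For a tuple $\mathbf X$ of at most $k$ distinct variables, let $\mathit{cell}(\mathbf X)$ abbreviate the list of atoms $\mathit{adj}(X_i,X_j)$ with $i<j$. The predicate $o_{i,c}$ will say that $c$ is absent from $\Lambda_i$. Below, $c\in\mathcal C$ has the length of $\mathbf X$, and $\mathbf Y$ ranges over the subcells of $\mathbf X$:

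$$
\begin{array}{ll}
o_{0,c}(\mathbf X)\leftarrow \mathit{cell}(\mathbf X),\ \lambda
& \text{for each $\sigma$-literal $\lambda$ on $\mathbf X$ false in $c$},\\
o_{i+1,c}(\mathbf X)\leftarrow o_{i,c}(\mathbf X)
& \text{for } i<n,\\
o_{i+1,c}(\mathbf X)\leftarrow \mathit{cell}(\mathbf X),\ \mathit{not}\ o_{i,d}(\mathbf X)
& \text{if } i<n \text{ and } c\prec_i d,\\
o_{i,c}(\mathbf X)\leftarrow \mathit{cell}(\mathbf X),\ o_{i,e}(\mathbf Y)
& \text{if $c$ restricts to $e$ on $\mathbf Y$},\\
o_{i,e}(\mathbf Y)\leftarrow \mathit{cell}(\mathbf X),\ o_{i,c_1}(\mathbf X),\dots,o_{i,c_r}(\mathbf X).
\end{array}
$$

In the last rule, $e\in\mathcal C$ has the length of $\mathbf Y$, and $c_1,\dots,c_r$ are all members of $\mathcal C$ on $\mathbf X$ that restrict to $e$. The last two rules are included for every $i\le n$. Closure under them says exactly that the complementary lists are consistent. So the least model of stratum $i$ is the complement of $\Lambda_i$.

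Finally, for each $c$ of positive length and each auxiliary atom $\alpha$ on $\mathbf X$ true in $c$, add

$$\alpha\leftarrow \mathit{cell}(\mathbf X),\ \mathit{not}\ o_{n,c}(\mathbf X).$$

Add $q(\mathbf X)\leftarrow q(\mathbf X)$ for each $q\in\mathbf q$, so that every auxiliary predicate occurs. The resulting program $\Delta$ is guarded and stratified, does not depend on $M$, and reproduces the auxiliary predicates of $M$. ∎

**Theorem 4.** *Let $P$ and $Q$ be guarded modular programs with $\sigma(P)\subseteq\sigma(Q)$, and let $Q$ be non-disjunctive. If soundness, existence and uniqueness hold for finite interpretations, then $Q$ is a conservative extension of $P$.*

*Proof.* Soundness and uniqueness are entailments between guarded programs. By Theorem 1, they hold for all interpretations.

Take $\Delta$ from Theorem 3. A stable model $A$ of $P$ extends to a stable model of $Q$ iff $\Delta(A)$ satisfies the modules of $Q$. So existence says that $P$, together with the module $\Delta$, entails $Q$. This entailment has no finite counterexample, and by Theorem 1 it holds. ∎

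### A.6 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Lutz et al. (2007) show that the following is undecidable for $\mathcal{ALC}$ TBoxes $T_1\subseteq T_2$: can every model of $T_1$ be turned into a model of $T_2$ by interpreting the new symbols?

Translate a TBox, written with $\top$, $\neg$, $\sqcap$ and $\exists$, into a module with an intensional predicate $p_C$ for each subconcept $C$. Use the rules

$$
\begin{array}{ll}
p_\top(X). & p_A(X)\leftarrow A(X).\\
p_{\neg C}(X)\leftarrow \mathit{not}\ p_C(X). & p_{C\sqcap D}(X)\leftarrow p_C(X),p_D(X).\\
p_{\exists r.C}(X)\leftarrow r(X,Y),p_C(Y).\quad
\end{array}
$$

For each inclusion $C\sqsubseteq D$, add the constraint $\leftarrow p_C(X),\mathit{not}\ p_D(X)$. The module is guarded and non-disjunctive. Its stable models are the models of the TBox, expanded by the extensions of its subconcepts. So the translations of $T_1$ and $T_2$ satisfy soundness and existence iff the answer to the question is yes. ∎

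*Proof of Corollary 1.* Let $P_1$ and $Q_1$ be the given guarded extensions. Rename their auxiliary predicates apart from each other and from $\sigma(Q)$. The stable models of $P_1\cup Q_1$ are then in 1-1 correspondence with the stable models of $Q$ whose restrictions are stable models of $P$.

Therefore $P_1\cup Q_1$ is a conservative extension of $Q_1$ iff soundness holds for $P$ and $Q$. It is a conservative extension of $P_1$ iff each stable model of $P$ extends to exactly one stable model of $Q$. Both conditions are decidable by Theorem 2. ∎
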